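\documentclass[journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\usepackage{algorithm,algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bl}{\bm{\lambda}}
\newcommand{\loff}{\bm{\lambda}^{\rm off}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{{\rm Reg}}
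\newcommand{\Fit}{{\rm Fit}}
\newcommand{\Gap}{{\rm OptGap}}
\allowdisplaybreaks[2]

\begin{document}

\title{The Price of a Dynamic Regret Guarantee in Online Convex Optimization with Long-Term Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Ling and Giannakis obtained sub-linear dynamic regret and fit for online convex optimization with time-varying long-term constraints. They also proposed a way to approach the offline optimum, a stronger benchmark, when the dual problem varies little. This paper shows that their guarantee itself limits any such improvement. If an algorithm keeps dynamic regret and fit below $\rho$ at all times on their class of problems, then on \emph{every} instance of the class its dynamic regret is at least $-\mathcal{O}(\rho e^{\Gamma})$. Here $\Gamma$ is a logarithmic path length of the per-slot Lagrange multipliers. The algorithm may be randomized and designed for that instance. For Lipschitz constraints, a variant needs the guarantee only at the horizon $T$.

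The argument is sharp on instances that drift slowly, have no long-run trend, and have positive, regularly moving multipliers and smooth value functions. There we determine the least attainable gap to the offline optimum up to $o(T)$. It is the part of the per-slot benchmark's own gap that accrues before the path length reaches $\log(T/\rho)$. One causal algorithm attains it, given the time scale of the drift and full information about past slots. In a nondegenerate periodic network with $\rho=T^{\gamma}$, order $\log T$ cycles are thus necessary and sufficient to beat the per-slot benchmark by a linear amount. Methods whose queues stay below $\rho$, such as theirs, need order $T/\rho$ cycles.
\end{abstract}

\section{Introduction}

In online convex optimization (OCO), decisions are made before their costs are known \cite{zinkevich}. When the environment drifts, it is natural to compare them with the minimizers of the individual slots \cite{besbes}. In resource allocation, it is also natural to enforce constraints only in aggregate \cite{mahdavi}. Chen, Ling and Giannakis \cite{clg} combined these ideas and allowed the constraints to change adversarially. Their modified online saddle-point (MOSP) method has sub-linear \emph{dynamic regret} against the per-slot minimizers and sub-linear accumulated violation, or \emph{dynamic fit}. Later work improved the rates; see \cite{liu} and its references.

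The per-slot benchmark gives up the main advantage of a long-term constraint, which is to move work into the slots where it is cheap. For this reason \cite[Sec.~III-C]{clg} also studies the \emph{optimality gap} to the offline solution. It bounds this gap through the variation of the dual functions, and suggests that restarts make it sub-linear when that variation is sub-linear. In one experiment of \cite{clg}, MOSP does beat the per-slot benchmark. This raises the question studied here: \emph{how close to the offline optimum can an algorithm come on a given instance, if it must keep a guarantee on dynamic regret and fit?}

Earlier lower bounds concern worst-case instances. Linear regret against a long-term feasible benchmark is unavoidable on some sequence \cite{mannor,immorlica}. Benchmarks that balance their constraints over windows of $w$ slots are attainable \cite{neely,liang,liakopoulos,braverman}. The closest lower bounds are $\Omega(w)$ for regret plus queue length \cite{liang}, and $\Omega(\sqrt{wT})$ for regret under a budget, proved with random-walk rewards \cite{braverman}. These results do not say which instances are hard, since an algorithm with no other obligation can be optimal on any single one. The accompanying algorithms have worst-case bounds on regret or violation of order $w$ or more. They therefore give up a $T^{\gamma}$ guarantee once the windows are longer than $T^{\gamma}$. Table~\ref{tab:comp} compares the lower bounds.

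\begin{table}[t]
\centering
\caption{Lower bounds beyond the per-slot benchmark}\label{tab:comp}
\begin{tabular}{c|c|c}
\hline
Reference & Benchmark & Bound holds on\\ \hline
\cite{mannor,immorlica} & Fixed, long-term feasible & Some instance\\
\cite{liang,braverman} & Feasible over windows & Some instance\\
This work & Offline optimum & Each instance, given a\\
 & & regret and fit guarantee\\ \hline
\end{tabular}
\end{table}

Our starting point is that a guarantee of size $\rho$ acts as a solvency requirement. The unused regret allowance plays the role of cash, the unused violation allowances are holdings of goods, and the per-slot multipliers are their prices. A solvent trader's wealth grows no faster than the best-performing asset. Shifting a linear amount of work at a profit requires this wealth to grow from $\rho$ to order $T$, so the prices must first travel a logarithmic distance $\log(T/\rho)$.

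Several ingredients are borrowed. Testing an algorithm against a sudden adverse continuation is the threat principle of one-way trading \cite{elyaniv}. It also underlies tradeoffs between worst-case performance and performance on a predicted instance \cite{balseiro}. Financing risk from an accumulated lead over a baseline appears in \cite{evendar}. The wealth recursion is standard in portfolio theory \cite{cover}, smooth price paths are known to permit arbitrage \cite{harrison}, and our distance is a Funk metric \cite{funk}. To our knowledge, the following contributions are new.
\begin{enumerate}
\item[c1)] For algorithms with a regret and fit guarantee, we bound the dynamic regret and the optimality gap from below on each instance (Theorem~\ref{thm:lower}). In particular, the sub-linear gap suggested in \cite[Remark~3]{clg} cannot hold together with sub-linear regret and fit.
\item[c2)] On the regular instances of Assumption~\ref{as:reg}, we find the least attainable gap up to $o(T)$ (Theorems~\ref{thm:upper} and~\ref{thm:law}). An algorithm that knows only their time scale does as well as one designed for the instance.
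\item[c3)] For nondegenerate periodic networks we obtain the limiting gap in closed form (Corollary~\ref{cor:net}). A linear gain takes logarithmically many cycles, whereas MOSP needs polynomially many.
\end{enumerate}

\emph{Outline.} Section~II fixes the model. Section~III gives the lower bound and the matching algorithm, Section~IV treats networks, and Section~V lists what remains open. The theorems are proved in the Appendix.

\emph{Notation.} We write $\|\cdot\|$ for the Euclidean norm and $\one$ for the all-ones vector. Superscripts index entries. Vector inequalities and the positive part $[\cdot]^+$ act on each entry, and logarithms are natural.

\section{OCO with a Regret and Fit Guarantee}

This section recalls the setting of \cite{clg} and defines the quantities that govern our results.

\subsection{Problem formulation}

An \emph{instance} is a sequence of costs $f_t:\cX\to\mathbb{R}$ and constraints $\bg_t:\cX\to\mathbb{R}^I$ for $t=1,\ldots,T$, fixed in advance. In slot $t$ the learner plays $\bx_t\in\cX$ and is then shown both functions. The offline problem is
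\begin{equation}\label{eq:off}
{\rm OPT}:=\min_{\{\bx_t\in\cX\}}\sum_{t=1}^T f_t(\bx_t)\quad\text{s.t.}\quad\sum_{t=1}^T\bg_t(\bx_t)\le\zero .
\end{equation}
A per-slot minimizer $\bx_t^*$ minimizes $f_t$ over $\{\bx\in\cX:\bg_t(\bx)\le\zero\}$, and $f_t^*:=f_t(\bx_t^*)$. Put $V(\bg_t):=\max_{\bx\in\cX}\|[\bg_{t+1}(\bx)-\bg_t(\bx)]^+\|$. Given $\cX$ and parameters $G,M,R,\epsilon,V$, let $\cC$ be the class of instances satisfying the next three assumptions.

\begin{assumption}\label{as:convex}
The set $\cX$ is compact and convex, with diameter at most $R$. All $f_t$ and $g_t^i$ are convex and continuous, $f_t$ is $G$-Lipschitz, and $\|\bg_t\|\le M$ on $\cX$.
\end{assumption}

\begin{assumption}\label{as:slater}
Some $\tilde\bx\in\cX$ has $\bg_t(\tilde\bx)\le-\epsilon\one$ for all $t$, where $\epsilon>0$. Moreover, $V(\bg_t)\le\epsilon/2$ for all $t<T$.
\end{assumption}

\begin{assumption}\label{as:var}
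For some choice of per-slot minimizers, $\sum_{t<T}\|\bx_{t+1}^*-\bx_t^*\|\le V$ and $\sum_{t<T}V(\bg_t)\le V$.
\end{assumption}

\subsection{Performance metrics and dual path length}

The dynamic regret and fit after $t$ slots are
\begin{equation*}
\Reg_t:=\sum_{s=1}^t\big(f_s(\bx_s)-f_s^*\big),\quad
\Fit_t:=\Big\|\Big[\sum_{s=1}^t\bg_s(\bx_s)\Big]^+\Big\|,
\end{equation*}
and the optimality gap is $\Gap_T:=\sum_{t=1}^Tf_t(\bx_t)-{\rm OPT}$.

\begin{definition}
A possibly randomized algorithm is \emph{$\rho$-robust} if $\E\,\Reg_T\le\rho$ and $\E\,\Fit_T\le\rho$ on every instance in $\cC$. It is \emph{anytime $\rho$-robust} if these bounds hold at every $t\le T$.
\end{definition}

MOSP is anytime robust. With stepsizes $\alpha,\mu$ and a zero initial multiplier, its dual iterate is $\mu\bq_t$, where
\begin{equation}\label{eq:queue}
\bq_1=\zero,\qquad \bq_{t+1}=[\bq_t+\bg_t(\bx_t)]^+ .
\end{equation}
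Theorems 1 and 2 of \cite{clg}, applied to the first $t$ slots, give
\begin{align}
\Fit_t&\le\|\bq_{t+1}\|\le B_0:=M+\frac1\epsilon\Big(\frac{4GR}{\mu}+\frac{R^2}{\alpha\mu}+M^2\Big),\label{eq:mospfit}\\
\Reg_t&\le\frac{2RV+R^2}{2\alpha}+\mu B_0V+\frac{\alpha G^2T+\mu M^2(T+1)}{2}.\nonumber
\end{align}
The same bounds apply to a run started in a later slot. Let $\rho_0$ be the larger of the two. If $V=T^\beta$ with $0<\beta<1$ and the other parameters are fixed, then $\alpha=\mu=T^{(\beta-1)/2}$ gives $\rho_0=\mathcal{O}(T^{\max\{(1+\beta)/2,\,1-\beta\}})$.

Next consider the per-slot dual function
\begin{equation*}
\cD_t(\bl):=\min_{\bx\in\cX}\big\{f_t(\bx)+\bl^\top\bg_t(\bx)\big\},\qquad\bl\ge\zero .
\end{equation*}
Let $\bl_t^*$ maximize $\cD_t$, and let $\loff$ maximize $\sum_t\cD_t$. Slater's condition ensures that they exist, that $\cD_t(\bl_t^*)=f_t^*$, and that $\sum_t\cD_t(\loff)={\rm OPT}$. Define
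\begin{equation}\label{eq:U}
U_\tau:=\sum_{t=1}^{\tau}\big(\cD_t(\bl_t^*)-\cD_t(\loff)\big),\qquad U_0:=0 .
\end{equation}
Each summand is non-negative, and
\begin{equation}\label{eq:split}
\Gap_T=\Reg_T+U_T .
\end{equation}
Thus $U_T$ is the gap of the per-slot benchmark itself, and $U_\tau$ is the share of it due to the first $\tau$ slots.

For $\bp,\bp'\ge\zero$ and $\Lambda\in(0,\infty]$, let
\begin{equation}\label{eq:funk}
d^\Lambda(\bp,\bp'):=\log\max\Big\{\frac{\Lambda-\|\bp'\|_1}{\Lambda-\|\bp\|_1},\ \max_{i}\frac{p'^{\,i}}{p^i}\Big\}.
\end{equation}
The first ratio is read as $1$ when $\Lambda=\infty$. We use $0/0=0$ and $a/0=\infty$ for $a>0$, and set $d^\Lambda=\infty$ unless both $\ell_1$-norms are below $\Lambda$. For finite $\Lambda$, the numerators and the denominators in \eqref{eq:funk} both sum to $\Lambda$. Hence $d^\Lambda\ge0$, with equality only if $\bp=\bp'$. The \emph{dual path length} is
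\begin{equation}\label{eq:gamma}
\Gamma_t^\Lambda:=\sum_{s=1}^{t-1}d^\Lambda(\bl_s^*,\bl_{s+1}^*),\qquad\Gamma_t:=\Gamma_t^\infty .
\end{equation}
With one constraint, $\Gamma_t$ is the total upward movement of $\log\lambda_s^*$.

\section{The Least Attainable Optimality Gap}

We first bound what a robust algorithm can gain over the per-slot benchmark, and then construct an algorithm that gains this much.

\subsection{A lower bound for each instance}

The next theorem fixes the instance before the algorithm is chosen. It remains true if the algorithm sees $(f_t,\bg_t)$ before playing $\bx_t$, and it allows $V=0$.

\begin{theorem}\label{thm:lower}
Fix an instance in $\cC$ and an algorithm. Suppose that either
\begin{enumerate}
\item[(a)] the algorithm is anytime $\rho$-robust, and $\Lambda=\infty$; or
\item[(b)] the algorithm is $\rho$-robust, every $g_t^i$ of this instance is $L$-Lipschitz, and $\Lambda=G/(2L)$.
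\end{enumerate}
Let $\rho':=\rho(1+\|\bl_1^*\|_1)$. Then on this instance
\begin{equation}\label{eq:lowreg}
\E\,\Reg_T\ge-\rho'\exp(\Gamma_T^\Lambda),
\end{equation}
and for every $1\le\tau\le T$,
\begin{equation}\label{eq:lowgap}
\E\,\Gap_T\ge U_\tau-\rho'\exp\big(\Gamma_\tau^\Lambda+d^\Lambda(\bl_\tau^*,\loff)\big).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

The bounds in \cite{clg} control the regret from above by the movement of the primal solutions. Theorem~\ref{thm:lower} controls it from below by the movement of the dual solutions. Since $f_1^*=\cD_1(\bl_1^*)\le f_1(\tilde\bx)-\epsilon\|\bl_1^*\|_1$, we have $\rho'\le\rho(1+GR/\epsilon)$. Combining \eqref{eq:lowreg} with \eqref{eq:split} and $\E\,\Reg_T\le\rho$ gives the following.

\begin{corollary}\label{cor:short}
In the setting of Theorem~\ref{thm:lower}, let $T\to\infty$ with $G,R,\epsilon$ fixed. If $\log(T/\rho)-\Gamma_T^\Lambda\to+\infty$, then $\E\,\Gap_T=U_T+o(T)$.
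\end{corollary}

On an instance with a short dual path, all robust algorithms therefore have the same cost to first order. Knowing the instance in advance does not help.

MOSP is subject to a stricter limit, because \eqref{eq:mospfit} bounds its queue as well as its fit.

\begin{proposition}\label{prop:queue}
If the decisions on an instance in $\cC$ keep the queue \eqref{eq:queue} at $\|\bq_t\|\le B$ for all $t\le T+1$, then
\begin{equation*}
\Reg_T\ge-B\Big(\|\bl_T^*\|+\sum_{t<T}\|\bl_{t+1}^*-\bl_t^*\|\Big).
\end{equation*}
\end{proposition}
\begin{proof}
We have $f_t^*-f_t(\bx_t)\le\bl_t^{*\top}\bg_t(\bx_t)\le\bl_t^{*\top}(\bq_{t+1}-\bq_t)$. The right side sums to $\bl_T^{*\top}\bq_{T+1}+\sum_{t<T}(\bl_t^*-\bl_{t+1}^*)^\top\bq_{t+1}$.
\end{proof}

The gain allowed by a bounded queue is linear in the movement of the multipliers. The gain allowed by Theorem~\ref{thm:lower} is exponential in it. We show next that the exponential rate is achieved, with the same constant in the exponent.

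\subsection{Algorithm development}

The algorithm is given $T$, $\rho$ and an integer time scale $P\le T$. Its parameters are
\begin{gather*}
n:=T/P,\qquad m:=n^{1/8},\qquad h:=\lceil P/m\rceil,\\
\eta:=1/(mP),\qquad \bar a:=P/m^4,\qquad N:=\lceil Pm^2\rceil .
\end{gather*}
After slot $t$ it computes a point $\by_t$ from the functions just revealed, and plays it in slot $t+1$. There are three stages.

\emph{Stage 1 (compounding).} Index cash by $0$ and the constraints by $1,\ldots,I$. The vector of returns $\br_t\in\mathbb{R}^{I+1}$ has entries
\begin{equation}\label{eq:returns}
r_t^0:=0,\qquad r_t^i:=\log\big(\lambda_{t+1}^{*i}/\lambda_t^{*i}\big).
\end{equation}
For $t\ge2$, let $i_t$ be an index that maximizes $r_{t-1}^i$, and let $i_t:=0$ for $t\le1$. Let $w_t^i$ be the fraction of the indices $i_t,\ldots,i_{t-h+1}$ that equal $i$. The portfolio $\bw_t$ thus follows the recent winners and changes slowly. Starting from $z_1:=\rho/8$ and $\bs_0:=\zero$, set
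\begin{align}
z_{t+1}&:=z_t(1+\zeta_t),& \zeta_t&:=\bw_t^\top\br_t-\eta,\label{eq:z}\\
s_t^i&:=a_tw_t^i/\lambda_t^{*i}\ \ (1\le i\le I),& a_t&:=\min\{z_t,\bar a\}.\label{eq:stock}
\end{align}
Here $a_t$ is the amount invested and $\bs_t$ is the desired surplus in the constraints. Both are known at the end of slot $t$. With $\bu_t:=\bs_{t-1}-\bs_t$, choose
\begin{equation}\label{eq:trade}
\by_t\in\arg\min\{f_t(\bx):\bx\in\cX,\ \bg_t(\bx)\le\bu_t\}.
\end{equation}
The last slot $\sigma$ of this stage is the first one with $z_\sigma\ge\bar a\exp(m^7)$. If there is none, $\sigma:=T$.

\emph{Stage 2 (building a reserve).} In the next $N$ slots, $\by_t$ minimizes $\max_ig_t^i$ over $\cX$.

\emph{Stage 3 (slow dual gradient).} In the remaining slots, starting from $\bp_{\sigma+N+1}:=\zero$, set
\begin{equation}\label{eq:dg}
\begin{split}
\by_t&\in\arg\min_{\bx\in\cX}\{f_t(\bx)+\bp_t^\top\bg_t(\bx)\},\\
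\bp_{t+1}&:=[\bp_t+\eta\,\bg_t(\by_t)]^+ .
\end{split}
\end{equation}
This is the classical dual gradient method. Its queue may far exceed $\rho$, but the reserve covers it. Algorithm~\ref{alg} adds a test that protects the guarantee on all other instances.

\begin{algorithm}[t]
\caption{Compounding method with an MOSP fallback}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $T$, $\rho$, $P$, and the MOSP stepsizes.
\State Play any $\bx_1\in\cX$.
\For{$t=1,\ldots,T-1$}
\State Observe $f_t,\bg_t$ and compute $f_t^*$, $\bl_t^*$, $\Reg_t$, $\Fit_t$.
\State Compute $\by_t$ by the rule of the current stage.
\If{$\max\{\Reg_t,\Fit_t\}>\rho/4$ or $\by_t$ is undefined}
\State Run MOSP afresh on the remaining slots and exit.
\EndIf
\State Play $\bx_{t+1}=\by_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Performance analysis}

Fix $K\ge1$ and a non-increasing function $\omega:[1,\infty)\to[0,\infty)$ that tends to zero. The algorithm knows neither. An instance in $\cC$ is \emph{regular} at time scale $P$ if it satisfies the following assumption.

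\begin{assumption}\label{as:reg}
Whenever the slots involved lie in $\{1,\ldots,T\}$:
\begin{enumerate}
\item[(a)] \emph{Slow drift.} Each $f_t$ is $K$-Lipschitz, and $|f_{t+1}-f_t|\le K/P$ and $\|\bg_{t+1}-\bg_t\|\le K/P$ on $\cX$.
\item[(b)] \emph{Regular multipliers.} We have $1/K\le\lambda_t^{*i}\le K$ and $\|\br_t\|_\infty\le K/P$. For $1\le j\le P$,
\[
\textstyle\sum_t\|\br_{t+j}-\br_t\|_\infty\le n\,\omega(P/j).
\]
\item[(c)] \emph{Smooth value.} If $\|\bu\|\le1/K$, then some $\bx\in\cX$ has $\bg_t(\bx)\le\bu$ and $f_t(\bx)\le f_t^*-\bl_t^{*\top}\bu+K\|\bu\|^2$.
\item[(d)] \emph{No trend.} For every integer $k\ge1$, every interval $J$ of $kP$ slots and every $\bl\ge\zero$,
\[
\textstyle\sum_{t\in J}\big(\cD_t(\bl)-\cD_t(\loff)\big)\le kP\,\omega(k).
\]
\end{enumerate}
\end{assumption}

Part (c) makes the per-slot value function differentiable at $\bu=\zero$, so $\bl_t^*$ is unique. Part (d) says that the offline multiplier is nearly optimal on every long window. Periodicity is not required, although periodic networks supply examples in Section~IV.

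We consider sequences of regular instances with $I,M,R,\epsilon,K,\omega$ fixed and
\begin{equation}\label{eq:regime}
n\to\infty,\qquad n=o(\rho),\qquad\rho=o(T).
\end{equation}
The class parameters $G$ and $V$ may depend on $T$. The decisive slot is
\begin{equation}\label{eq:taustar}
\tau^*:=\max\{t\le T:\ \Gamma_t\le\log(T/\rho)\}.
\end{equation}

\begin{theorem}\label{thm:upper}
If $\rho\ge2(\rho_0+GR+M)$, then Algorithm~\ref{alg} is anytime $\rho$-robust on all of $\cC$. On regular instances in the regime \eqref{eq:regime}, it has $\max_t\Fit_t=\mathcal{O}(n)$ and
\begin{equation*}
\Gap_T\le U_{\tau^*}+o(T).
\end{equation*}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\begin{theorem}\label{thm:law}
Let $\rho\ge2(\rho_0+GR+M)$. On regular instances in the regime \eqref{eq:regime},
\begin{equation}\label{eq:law}
\inf\ \E\,\Gap_T=U_{\tau^*}+o(T),
\end{equation}
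where the infimum is taken, separately for each instance, over all anytime $\rho$-robust algorithms. If the constraints of these instances are $L$-Lipschitz for a fixed $L$, and $G\to\infty$, then \eqref{eq:law} also holds for the infimum over all $\rho$-robust algorithms.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:law}.
\end{proof}

Theorem~\ref{thm:law} divides the terms of \eqref{eq:U} at $\tau^*$. To first order, the guarantee costs the sum of the earlier terms and nothing more.

\begin{remark}
MOSP enters Theorem~\ref{thm:upper} only through $\rho_0$. A fallback with a smaller pathwise guarantee on every interval extends both theorems to smaller $\rho$. Algorithm~\ref{alg} uses the whole function $f_t$ after slot $t$, whereas MOSP uses one gradient. Theorem~\ref{thm:lower} covers both kinds of feedback.
\end{remark}

\section{Application to Network Resource Allocation}

We now evaluate \eqref{eq:law} for the quadratic network model of \cite[Sec.~IV]{clg} under periodic prices and demands.

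\subsection{Periodic prices and demands}

Let $\cX$ be a box of link capacities and $\mathbf{A}$ a node-incidence matrix of full row rank. Take
\begin{equation*}
f_t(\bx)=\bx^\top\bm{\Theta}(t/P)\,\bx,\qquad\bg_t(\bx)=\mathbf{A}\bx+\mathbf{b}(t/P),
\end{equation*}
where the positive diagonal matrix $\bm{\Theta}(\cdot)$ and the demand $\mathbf{b}(\cdot)$ are Lipschitz and have period one. Put
\begin{equation*}
\mathbf{H}:=\mathbf{A}\bm{\Theta}^{-1}\mathbf{A}^\top,\quad\bl:=2\mathbf{H}^{-1}\mathbf{b},\quad\bx^\circ:=-\tfrac12\bm{\Theta}^{-1}\mathbf{A}^\top\bl .
\end{equation*}
Call the network \emph{nondegenerate} if one point is strictly feasible at all phases $s$, the function $\bl(s)$ is positive and not constant, and $\bx^\circ(s)$ stays in the interior of $\cX$. The KKT conditions then give $\bx_t^*=\bx^\circ(t/P)$ and $\bl_t^*=\bl(t/P)$.

Let $\psi^i:=(\log\lambda^i)'$, and let $\cD(s,\cdot)$ be the dual function at phase $s$. Define
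\begin{align*}
\ell&:=\int_0^1\max\{0,\psi^1(s),\ldots,\psi^I(s)\}\,ds,\\
\bar u&:=\int_0^1\max_{\bp\ge\zero}\cD(s,\bp)\,ds-\max_{\bp\ge\zero}\int_0^1\cD(s,\bp)\,ds .
\end{align*}
Both are positive, because the unique maximizer $\bl(s)$ of $\cD(s,\cdot)$ is continuous, periodic and not constant.

\begin{corollary}\label{cor:net}
Fix a nondegenerate network, parameters $G,M,R,\epsilon$ that accommodate it, and $V=T^\beta$ with $0<\beta<1$. Let $\rho=T^{\gamma+o(1)}$ with $0<\gamma<1$ and $\rho\ge2(\rho_0+GR+M)$. If the horizon consists of $n$ full cycles and $n/\log T\to c\in(0,\infty)$, then, over anytime $\rho$-robust algorithms,
\begin{equation}\label{eq:net}
\frac1T\inf\ \E\,\Gap_T\ \longrightarrow\ \bar u\,\min\Big\{1,\frac{1-\gamma}{c\,\ell}\Big\}.
\end{equation}
\end{corollary}
\begin{proof}
Both variations are $\mathcal{O}(n)$ and $V(\bg_t)=\mathcal{O}(1/P)$, so the instance lies in $\cC$ for large $T$. We check Assumption~\ref{as:reg}. Part (a) and the first two bounds in (b) follow from Lipschitz continuity and compactness. Since $r_t^i$ is the integral of $\psi^i$ over $[t/P,(t+1)/P]$, the sum in (b) is at most
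\[
n\int_0^1\|\bm{\psi}(s+j/P)-\bm{\psi}(s)\|_\infty\,ds .
\]
This integral tends to zero with $j/P$, by continuity of translation in $L^1$.

For (c), the point $\bx^\circ+\bm{\Theta}^{-1}\mathbf{A}^\top\mathbf{H}^{-1}\bu$ lies in $\cX$ for small $\bu$, uniformly in the phase. Its constraint value is $\bu$, and its cost is $f_t^*-\bl^\top\bu+\bu^\top\mathbf{H}^{-1}\bu$. Part (d) holds with zero on the right, because $\loff$ maximizes the sum of the dual functions over any $P$ consecutive slots.

Each cycle adds $\ell+o(1)$ to $\Gamma_t$, since the cell averages of $\bm{\psi}$ converge to $\bm{\psi}$ in $L^1$. It adds $(\bar u+o(1))P$ to $U_t$, since the Riemann sums of $\cD$ converge uniformly on a bounded set that contains all the maximizers. Hence $\tau^*/T\to\min\{1,(1-\gamma)/(c\ell)\}$ and $U_{\tau^*}=\bar u\tau^*+o(T)$. Theorem~\ref{thm:law} gives \eqref{eq:net}.
\end{proof}

\subsection{Revisiting MOSP and the restart proposal}

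Consider one server with unit demand and a sinusoidal energy price:
\begin{equation}\label{eq:example}
\begin{gathered}
\cX=[0,3],\qquad g_t(x)=1-x,\\
f_t(x)=\theta_tx^2,\qquad\theta_t=2+\sin(2\pi t/P).
\end{gathered}
\end{equation}
Neither the constraint nor the minimizer $x_t^*=1$ ever moves. The multiplier is $\lambda_t^*=2\theta_t$, so $\ell=\log3$. The per-slot benchmark pays the arithmetic mean of the price, which is $2$. The offline solution serves in inverse proportion to $\theta_t$ and pays the harmonic mean, which tends to $\sqrt3$. Thus $\bar u=2-\sqrt3$.

Take $\beta=1/3$, so that MOSP has regret, fit and queue $\mathcal{O}(T^{2/3})$, and let $\rho$ be a large constant multiple of $T^{2/3}$. Table~\ref{tab:ex} shows the limiting gaps. The middle column follows from Corollary~\ref{cor:short}, Corollary~\ref{cor:net} and Theorem~\ref{thm:law}, in that order. The last column follows from Proposition~\ref{prop:queue}, which limits the gain of MOSP to $\mathcal{O}(nT^{2/3})$. On any regular instance, the same proposition shows that a method with queues below $\rho$ needs $n=\Omega(T/\rho)$ for a linear gain.

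\begin{table}[t]
\centering
\caption{Limit of $\Gap_T/T$ on $n$ cycles of \eqref{eq:example}}\label{tab:ex}
\begin{tabular}{c|c|c}
\hline
Cycles & Best anytime $\rho$-robust & MOSP\\ \hline
$n$ fixed & $2-\sqrt3$ & $2-\sqrt3$\\
$n\sim c\log T$ & $(2-\sqrt3)\min\{1,\frac{1}{3c\log3}\}$ & $2-\sqrt3$\\
$\log T\ll n\ll T^{1/3}$ & $0$ & $2-\sqrt3$\\ \hline
\end{tabular}
\end{table}

\begin{remark}
According to \cite[Remark~3]{clg}, restarts yield a sub-linear optimality gap when $\sum_t\sup_{\bl\ge\zero}|\cD_{t+1}(\bl)-\cD_t(\bl)|$ is sub-linear. On a single cycle of \eqref{eq:example}, this sum is at most $9\sum_t|\theta_{t+1}-\theta_t|\le36$. Here $L=1$ and $G\ge18$, so $\Lambda\ge9$. The multipliers stay in $[2,6]$, and $\Gamma_T^\Lambda$ is bounded. By case (b) of Theorem~\ref{thm:lower} and Corollary~\ref{cor:short}, every algorithm with sub-linear worst-case regret and fit has gap $(2-\sqrt3)T+o(T)$ on this instance. Restarts cannot change this. Theorems 1 and 2 and Proposition 1 of \cite{clg} are unaffected.
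\end{remark}

\begin{remark}
Algorithm~\ref{alg} receives credit for work done ahead of demand. The long-term constraint in \eqref{eq:off} and the fit both grant this credit, while the queue \eqref{eq:queue} discards it. Where work cannot be done early and queues must stay short, Proposition~\ref{prop:queue} is the relevant limit. Table~\ref{tab:ex} shows how much the relaxation from queues to long-term constraints in \cite[Sec.~IV-A]{clg} can matter.
\end{remark}

\section{Concluding Remarks}

An anytime guarantee $\rho$ on dynamic regret and fit limits the gain over the per-slot benchmark to $\mathcal{O}(\rho e^{\Gamma_T})$ on each instance. On regular instances, the least optimality gap is $U_{\tau^*}+o(T)$, and only the time scale is needed to attain it. Progress beyond the per-slot benchmark therefore requires the multipliers to move a long way, although logarithmic movement is enough on these instances.

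Three cases remain open. Theorem~\ref{thm:lower} applies when the multipliers jump or the instance has a trend, but we have no matching algorithm there. If the guarantee is imposed only at slot $T$ and $G$ is fixed, the lower bound uses $\Gamma^\Lambda$ while the algorithm uses $\Gamma$, and the thresholds need not agree. Finally, when $U_{\tau^*}=o(T)$, Theorem~\ref{thm:law} does not identify the order of the gap.

\appendix

Fix an instance and an algorithm as in Theorem~\ref{thm:lower}. For $0\le t\le T$, define the affine function
\begin{equation}\label{eq:W}
W_t(\bp):=\rho-\E\,\Reg_t+\bp^\top\Big(\rho\one-\E\sum_{s=1}^t\bg_s(\bx_s)\Big).
\end{equation}
For $\bp\ge\zero$, the definition of $\cD_t$ gives
\begin{equation}\label{eq:step}
W_t(\bp)\le W_{t-1}(\bp)+f_t^*-\cD_t(\bp).
\end{equation}
Each entry of $\sum_{s\le T}\bg_s(\bx_s)$ is at most $\Fit_T$. Robustness therefore implies
\begin{equation}\label{eq:end}
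W_T(\bp)\ge\rho-\E\,\Reg_T\ge0\qquad(\bp\ge\zero).
\end{equation}
The following lemma bounds the effect of a change of price.

\begin{lemma}\label{lem:solvent}
Under either hypothesis of Theorem~\ref{thm:lower}, let $1\le t\le T$, and let $\bp\ge\zero$ satisfy $d:=d^\Lambda(\bl_t^*,\bp)<\infty$. Then $W_t(\bp)\le e^{d}\,W_t(\bl_t^*)$.
\end{lemma}
\begin{proof}
In case (a), the constant term and all coefficients of $W_t$ are non-negative. The claim follows from $1\le e^d$ and $\bp\le e^d\bl_t^*$.

In case (b), we may assume $d>0$, since otherwise $\bp=\bl_t^*$. Put
\[
\vartheta:=e^{-d},\qquad\bm{\nu}:=\frac{\bl_t^*-\vartheta\bp}{1-\vartheta}.
\]
By \eqref{eq:funk}, $\vartheta\bp\le\bl_t^*$ and $\vartheta(\Lambda-\|\bp\|_1)\le\Lambda-\|\bl_t^*\|_1$. Hence $\bm{\nu}\ge\zero$ and $\|\bm{\nu}\|_1\le\Lambda$. If $\nu^i>0$, then $\lambda_t^{*i}>0$, so $g_t^i(\bx_t^*)=0$ by complementary slackness. Because $W_t$ is affine,
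\[
W_t(\bl_t^*)=\vartheta W_t(\bp)+(1-\vartheta)W_t(\bm{\nu}),
\]
and it suffices to prove $W_t(\bm{\nu})\ge0$.

The function $g_t^i$ extends to a convex $L$-Lipschitz function on the whole space. It therefore has a subgradient $\bm{\xi}_i$ at $\bx_t^*$ with $\|\bm{\xi}_i\|\le L$. Form a second instance that agrees with the given one through slot $t$. In every later slot, give it the constraint $\bg_t$ and the cost
\[
\hat f(\bx):=-\sum_i\nu^i\bm{\xi}_i^\top(\bx-\bx_t^*)+\frac{G}{4R}\|\bx-\bx_t^*\|^2 .
\]
On $\cX$ we have $\|\nabla\hat f\|\le\Lambda L+G/2=G$. The subgradient inequality gives
\begin{equation}\label{eq:frozen}
\hat f(\bx)+\bm{\nu}^\top\bg_t(\bx)\ge\frac{G}{4R}\|\bx-\bx_t^*\|^2 .
\end{equation}
Thus $\bx_t^*$ is the unique per-slot minimizer in all later slots, with value zero. No variation has been added and $\tilde\bx$ is still a Slater point, so the second instance belongs to $\cC$.

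Let $\hat W_s$ denote \eqref{eq:W} for the second instance. The first $t$ decisions have the same distribution on both instances, so $\hat W_t=W_t$. By \eqref{eq:frozen}, $\hat W_s(\bm{\nu})$ does not increase after slot $t$. Applying \eqref{eq:end} to the second instance gives $W_t(\bm{\nu})\ge\hat W_T(\bm{\nu})\ge0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Each claim is trivial if its exponent is infinite, so assume it is finite. By \eqref{eq:step}, $W_t(\bl_t^*)\le W_{t-1}(\bl_t^*)$. Start from $W_0(\bl_1^*)=\rho'$ and alternate this inequality with Lemma~\ref{lem:solvent}. This yields
\begin{equation}\label{eq:growth}
W_\tau(\bl_\tau^*)\le\rho'\exp(\Gamma_\tau^\Lambda).
\end{equation}
For $\tau=T$, combining \eqref{eq:growth} with \eqref{eq:end} proves \eqref{eq:lowreg}.

For general $\tau$, apply \eqref{eq:end}, then \eqref{eq:step} with $\bp=\loff$ in the slots after $\tau$, and finally Lemma~\ref{lem:solvent} and \eqref{eq:growth}:
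\begin{align*}
-\E\,\Reg_T&\le W_T(\loff)\le W_\tau(\loff)+U_T-U_\tau\\
&\le\rho'\exp\big(\Gamma_\tau^\Lambda+d^\Lambda(\bl_\tau^*,\loff)\big)+U_T-U_\tau .
\end{align*}
By \eqref{eq:split}, this is \eqref{eq:lowgap}.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

From here on, $C$ denotes a constant that depends only on $I,M,R,\epsilon,K$ and may change between occurrences. In the regime \eqref{eq:regime}, each of $m$, $P$ and $P/h$ tends to infinity. We take $T$ large throughout.

On a regular instance, ${\rm OPT}\le\sum_tf_t(\tilde\bx)-T\epsilon\|\loff\|_1$, so $\|\loff\|_1\le KR/\epsilon$. Each $\cD_t$ is $M$-Lipschitz, and hence
\begin{equation}\label{eq:delta}
0\le\cD_t(\bl_t^*)-\cD_t(\loff)\le C .
\end{equation}
We first show that slowly moving prices do no better than $\loff$.

\begin{lemma}\label{lem:slow}
Consider regular instances in the regime \eqref{eq:regime}, and intervals $\{t_1,\ldots,t_2\}$ that may depend on $T$.
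\begin{enumerate}
\item[(i)] If $\bp_t\ge\zero$ and $v:=\sum_{t=t_1}^{t_2-1}\|\bp_{t+1}-\bp_t\|=o(n)$, then $\sum_{t=t_1}^{t_2}(\cD_t(\bp_t)-\cD_t(\loff))\le o(T)$.
\item[(ii)] If $\Gamma_{t_2}-\Gamma_{t_1}=o(n)$, then $U_{t_2}-U_{t_1-1}=o(T)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix an integer $k\ge1$, and cut the interval into blocks of $kP$ slots and a shorter remainder. On each block, replace $\bp_t$ by its value in the first slot of the block. The total error is at most $kPMv$. Assumption~\ref{as:reg}(d) then bounds the blocks by $T\omega(k)$ in total. Since $\cD_t(\bp_t)\le\cD_t(\bl_t^*)$, the remainder contributes at most $CkP$ by \eqref{eq:delta}. The sum in (i) is therefore at most
\[
T\big(\omega(k)+Ck(1+v)/n\big).
\]
Letting $T\to\infty$ and then $k\to\infty$ proves (i).

For (ii), note that $d^\infty(\bl_t^*,\bl_{t+1}^*)=\max_{0\le i\le I}r_t^i$. Summing over $t_1\le t<t_2$, we get for each $i$
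\[
\sum_t|r_t^i|=2\sum_t[r_t^i]^+-\sum_tr_t^i\le2(\Gamma_{t_2}-\Gamma_{t_1})+2\log K .
\]
Also $|\lambda_{t+1}^{*i}-\lambda_t^{*i}|\le K|r_t^i|$. Hence (i) applies with $\bp_t=\bl_t^*$.
\end{proof}

\emph{Step 1: robustness.} Take any instance in $\cC$. One slot raises the regret by at most $GR$ and the fit by at most $M$. Until MOSP takes over, both are therefore at most $\rho/4+GR+M$. Regret is additive and fit is subadditive over intervals, so MOSP adds at most $\rho_0$ to each. The totals stay below $\rho$.

For the rest of the proof the instance is regular. The points $\by_t$ depend only on the instance, so we analyze them for all $t\le T$ and verify in Step 5 that the fallback is never used. Put
\[
c_t:=\frac\rho8-\sum_{j=1}^t\big(f_j(\by_j)-f_j^*\big),\qquad\mathbf{Q}_t:=\sum_{j=1}^t\bg_j(\by_j).
\]

\emph{Step 2: Stage 1 is solvent.} We have $|\zeta_t|\le(K+1)/P\le1/2$, so $z_t>0$. The ratios $a_{t+1}/a_t$ and $\lambda_t^{*i}/\lambda_{t+1}^{*i}$ are within $C/P$ of one. Also $|w_{t+1}^i-w_t^i|\le1/h$ and $P/m\le h\le P$. By \eqref{eq:stock}, for $t<\sigma$,
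\[
\|\bu_{t+1}\|\le Ca_tm/P\le Cm^{-3}\le1/K .
\]
Thus \eqref{eq:trade} is feasible by Assumption~\ref{as:reg}(c), and
\begin{equation}\label{eq:friction}
K\|\bu_{t+1}\|^2\le Ca_t\frac{\bar am^2}{P^2}=\frac{Ca_t}{m^2P}\le\eta a_t .
\end{equation}
Let $\Pi_t:=c_t+\bl_t^{*\top}\bs_t$. Since $\bs_1=\bu_1=\zero$, we have $\Pi_1=z_1$. Assumption~\ref{as:reg}(c) and \eqref{eq:friction} give
\begin{align}
\Pi_{t+1}&\ge c_t+\bl_{t+1}^{*\top}(\bu_{t+1}+\bs_{t+1})-\eta a_t\nonumber\\
&=\Pi_t+(\bl_{t+1}^*-\bl_t^*)^\top\bs_t-\eta a_t\nonumber\\
&=\Pi_t+a_t\sum_{i=1}^Iw_t^i\big(e^{r_t^i}-1\big)-\eta a_t\nonumber\\
&\ge\Pi_t+a_t\zeta_t .\label{eq:wealth}
\end{align}
Define $F(z):=z$ for $z\le\bar a$, and $F(z):=\bar a(1+\log(z/\bar a))$ for $z>\bar a$. This function is concave, with $\min\{z,\bar a\}\le F(z)\le z$ and $zF'(z)=\min\{z,\bar a\}$. Therefore $F(z_{t+1})\le F(z_t)+a_t\zeta_t$, and \eqref{eq:wealth} gives $\Pi_t\ge F(z_t)$ by induction. As $\bl_t^{*\top}\bs_t\le a_t$, we obtain for $t\le\sigma$
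\begin{equation}\label{eq:stage1}
c_t\ge F(z_t)-a_t\ge0,\qquad\mathbf{Q}_t\le\sum_{j\le t}\bu_j=-\bs_t\le\zero .
\end{equation}
If $\sigma<T$, the stopping rule also gives $c_\sigma\ge\bar am^7=Pm^3$.

\emph{Step 3: Stage 1 ends in time.} Let $t>h$ and $1\le j\le h$. The index $i_{t-j+1}$ maximizes the entries of $\br_{t-j}$, so the corresponding entry of $\br_t$ is at least $\max_ir_t^i-2\|\br_t-\br_{t-j}\|_\infty$. Averaging over $j$ yields
\[
\bw_t^\top\br_t\ge\max_ir_t^i-\frac2h\sum_{j=1}^h\|\br_t-\br_{t-j}\|_\infty .
\]
For $t\le h$, the shortfall $\max_ir_t^i-\bw_t^\top\br_t$ is at most $2K/P$. Now sum over $t$, using Assumption~\ref{as:reg}(b) and $\log(1+\zeta)\ge\zeta-\zeta^2$ for $|\zeta|\le1/2$. Uniformly in $t\le\sigma$,
\begin{align*}
\log\frac{z_t}{z_1}&\ge\Gamma_t-2n\,\omega(P/h)-2K-\frac nm-\frac{(K+1)^2n}{P}\\
&=\Gamma_t-o(n).
\end{align*}
If $\sigma>1$, then $z_\sigma\le2z_{\sigma-1}\le2T\exp(m^7)$. Since $m^7=o(n)$ and $z_1=\rho/8$, it follows that $\Gamma_\sigma\le\log(T/\rho)+o(n)$.

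If $\sigma>\tau^*$, then $\Gamma_{\tau^*+1}>\log(T/\rho)$, and Lemma~\ref{lem:slow}(ii) applies to $\{\tau^*+1,\ldots,\sigma\}$. If $\sigma\le\tau^*$, then $U_\sigma\le U_{\tau^*}$ because $U_t$ is non-decreasing. In both cases,
\begin{equation}\label{eq:sigma}
U_\sigma\le U_{\tau^*}+o(T).
\end{equation}

\emph{Step 4: Stages 2 and 3 are solvent.} Let $\sigma':=\min\{\sigma+N,T\}$. Each slot of Stage 2 lowers $c_t$ by at most $KR$ and has $\bg_t(\by_t)\le-\epsilon\one$. Since $KRN\le Pm^3$, we have $c_t\ge0$ and $\mathbf{Q}_t\le\zero$ through slot $\sigma'$. If Stage 3 is reached, then $\mathbf{Q}_{\sigma'}\le-\epsilon Pm^2\one$.

In Stage 3, comparing $\by_t$ with $\tilde\bx$ in \eqref{eq:dg} gives $\bp_t^\top\bg_t(\by_t)\le KR-\epsilon\|\bp_t\|$. Moreover,
\begin{equation}\label{eq:drift}
\|\bp_{t+1}\|^2\le\|\bp_t\|^2+2\eta\,\bp_t^\top\bg_t(\by_t)+\eta^2M^2 .
\end{equation}
As $\eta\le1$, the norm cannot increase from a value above $(KR+M^2/2)/\epsilon$, and it changes by at most $M$ per slot. Hence $\|\bp_t\|\le C$, and
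\[
\mathbf{Q}_t\le\mathbf{Q}_{\sigma'}+\bp_{t+1}/\eta\le(CPm-\epsilon Pm^2)\one\le\zero .
\]
Next use $f_j(\by_j)=\cD_j(\bp_j)-\bp_j^\top\bg_j(\by_j)$ and sum \eqref{eq:drift} from $\bp_{\sigma'+1}=\zero$. Since $\eta T=n/m$,
\begin{equation}\label{eq:stage3}
\sum_{j=\sigma'+1}^tf_j(\by_j)\le\sum_{j=\sigma'+1}^t\cD_j(\bp_j)+\frac{M^2n}{2m}.
\end{equation}
Because $\cD_j(\bp_j)\le f_j^*$, we conclude that $c_t\ge-Cn$ and $\mathbf{Q}_t\le\zero$ for all $t\le T$.

\emph{Step 5: the decisions actually played.} Suppose $\bx_{j+1}=\by_j$ for all $j<t$. By Assumption~\ref{as:reg}(a), the one-slot delay changes each cost and each constraint value by at most $K/P$. Also $f_1(\bx_1)-f_t(\by_t)\le KR+Kn$. Therefore
\begin{align}
\sum_{j\le t}\bg_j(\bx_j)&\le\mathbf{Q}_{t-1}+(M+Kn)\one,\nonumber\\
\sum_{j\le t}f_j(\bx_j)&\le\sum_{j\le t}f_j(\by_j)+KR+2Kn .\label{eq:delay}
\end{align}
It follows that $\Fit_t\le Cn$ and $\Reg_t\le\rho/8+Cn$. Both are below $\rho/4$ because $n=o(\rho)$. By induction, the fallback is never used.

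Finally, combine \eqref{eq:delay}, $c_{\sigma'}\ge0$ and \eqref{eq:stage3} with ${\rm OPT}=\sum_t\cD_t(\loff)$:
\[
\Gap_T\le U_{\sigma'}+\sum_{t>\sigma'}\big(\cD_t(\bp_t)-\cD_t(\loff)\big)+\frac\rho8+Cn .
\]
The prices $\bp_t$ move by at most $\eta MT=Mn/m=o(n)$ in total, so the sum is at most $o(T)$ by Lemma~\ref{lem:slow}(i). By \eqref{eq:delta}, $U_{\sigma'}\le U_\sigma+CN$, and $N=o(T)$. The claim now follows from \eqref{eq:sigma} and \eqref{eq:regime}.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:law}}\label{app:law}

Theorem~\ref{thm:upper} gives the upper bound in both cases. For the lower bound, let $\Lambda=\infty$ in the anytime case and $\Lambda=G/(2L)\to\infty$ in the other.

For large $T$, all of $\|\bl_t^*\|_1$ and $\|\loff\|_1$ are at most $\Lambda/2$. For two such vectors, \eqref{eq:funk} and $\log(1+x)\le x$ give
\[
d^\Lambda(\bp,\bp')\le d^\infty(\bp,\bp')+2\|\bp-\bp'\|_1/\Lambda .
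\]
By Assumption~\ref{as:reg}(b), $\|\bl_{t+1}^*-\bl_t^*\|_1\le C/P$ and $d^\infty(\bl_\tau^*,\loff)\le C$. Hence there is a constant $C_1$ such that, for every $\tau$,
\[
\Gamma_\tau^\Lambda+d^\Lambda(\bl_\tau^*,\loff)\le\Gamma_\tau+C_1(1+n/\Lambda).
\]
Put $\Delta:=\sqrt n+C_1(1+n/\Lambda)$, and note that $\Delta=o(n)$.

Suppose first that $\log(T/\rho)\ge\Delta$. Let $\tau\le\tau^*$ be the last slot with $\Gamma_\tau\le\log(T/\rho)-\Delta$. Since $\rho'\le C\rho$, \eqref{eq:lowgap} gives
\[
\E\,\Gap_T\ge U_\tau-CTe^{-\sqrt n}.
\]
If $\tau<\tau^*$, then $\Gamma_{\tau^*}-\Gamma_{\tau+1}\le\Delta$, so $U_{\tau^*}-U_\tau=o(T)$ by Lemma~\ref{lem:slow}(ii). The lower bound follows.

Suppose instead that $\log(T/\rho)<\Delta$. Then $\Gamma_{\tau^*}\le\Delta$, and Lemma~\ref{lem:slow}(ii) gives $U_{\tau^*}=o(T)$. Summing $f_t(\bx_t)\ge\cD_t(\loff)-(\loff)^\top\bg_t(\bx_t)$ shows that
\[
\E\,\Gap_T\ge-\|\loff\|\,\E\,\Fit_T\ge-C\rho=-o(T),
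\]
which is again the required bound.\hfill$\square$

\end{document}
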